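\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,float,algorithm,caption}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rk}{\operatorname{rk}}

\title{Matrix Completion with Heterogeneous Cost:\\
Optimality Among All Adaptive Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of a low-rank matrix when every entry has its own observation cost and the sparsity-number of the column space is bounded. The known guarantee is a factor of $2$ relative to the best algorithm that observes whole rows and then whole columns. We reduce this factor to $1$ and extend the comparison to all adaptive algorithms. For every cost matrix, we determine the optimal worst-case cost exactly when no error is allowed, and up to an absolute constant when a small probability of error is allowed. For metric costs, we give a deterministic algorithm that, on every matrix, pays at most a constant times the cost of the cheapest set of entries determining that matrix. We show that this last guarantee is impossible for general costs. All three algorithms are efficient, and none is given the rank.
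\end{abstract}

\section{Introduction}

Matrix completion asks for a low-rank matrix given a small set of its entries. In the passive version this set is random, and Cand\`es and Recht \cite{cr} proved that nuclear norm minimization recovers incoherent matrices. Which fixed sets of entries determine a generic matrix has been studied through rigidity theory and algebraic matroids \cite{sc,ktt}.

Fewer assumptions are needed when the algorithm chooses what to observe. Krishnamurthy and Singh \cite{ks} test each column on a few entries and read it in full only if it leaves the current span. Balcan and Zhang \cite{bz} sharpened the analysis, and Ruchansky, Crovella and Terzi \cite{rct} used queries to supplement a given pattern. Ramazanli and P\'oczos \cite{rp} replaced coherence by the sparsity-number $\overline\psi(\U)$ of the column space. These works charge the same amount for each entry. In the noisy setting, Hu, Gittens and Magdon-Ismail \cite{hgm} consider two prices, one for columns and one for entries.

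The closest work is that of Ramazanli \cite{ram}. Its main theorem states that the algorithm $\mathbf{ERCS}$ recovers an $m\times n$ matrix of rank $r$ from $mr+(n-r)d$ entries, where $d=\overline\psi(\U)+1$. Costs are then treated within the class of \emph{two-stage} algorithms, which observe at least $d$ whole rows and then a basis of whole columns. A greedy algorithm is optimal in this class if costs are constant in each column. For arbitrary costs, the greedy algorithm $\mathbf{ERHC}$ pays at most twice the two-stage optimum $\sigma_{OPT}$, and the factor $2$ is tight for it.

The two-stage optimum can exceed the true optimum by an unbounded factor. We therefore compare with all adaptive algorithms, and obtain the following results.
\begin{itemize}
\item \emph{Arbitrary costs, no error.} A deterministic algorithm pays at most $\sigma_{OPT}$. Its worst-case cost is exactly optimal for every cost matrix and every column space (Theorem~\ref{thm:det}).
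\item \emph{Arbitrary costs, error $\epsilon$.} A randomized algorithm has optimal worst-case cost up to an absolute constant, for every cost matrix, rank, $d$ and $\epsilon\le 1/10$ (Theorem~\ref{thm:rand}).
\item \emph{Each individual matrix.} Relative to the cheapest set of entries that determines the matrix, we obtain a factor of $2$ if all rows order the columns alike (Corollary~\ref{cor:ord}), and an absolute constant if the costs are metric (Theorem~\ref{thm:metric}). Both classes contain the column cost model of \cite{ram}. For general costs, a factor of $\Omega(m+n)$ can be unavoidable (Theorem~\ref{thm:hard}).
\end{itemize}
We have not optimized the constants in Theorems~\ref{thm:rand} and~\ref{thm:metric}.

\subsection{Preliminaries}

The unknown matrix $\M\in\R^{m\times n}$ has rank $r$ and column space $\U$. We write $\M_{:j}$ for a column, $\M_{R:}$ for a set of rows and $\M_{R:C}$ for a submatrix. A \emph{column basis} is a set of indices whose columns form a basis of $\U$. The sparsity-number $\overline\psi(\U)$ is the largest number of zero coordinates in a nonzero vector of $\U$.

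A set $D\subseteq[m]$ \emph{determines} a subspace $\W\subseteq\R^m$ if no nonzero vector of $\W$ vanishes on $D$. Fix an integer $1\le d\le m$. We call $\W$ \emph{admissible} if every set of $d$ rows determines it, that is, if $\W=0$ or $\overline\psi(\W)<d$. A matrix is admissible if its column space is. This is the hypothesis under which $\mathbf{ERCS}$ is correct \cite[Theorem 1 and Corollary 2]{ram}. It implies that $r\le d$, and that a linear relation among columns holds as soon as it holds on some $d$ rows \cite[Lemma 1]{rp}.

We often write $\M_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in\R^r$. Admissibility says that any $d$ of the $x_i$ span $\R^r$. Hence
\begin{equation}\label{eq:open}
\{(\langle x_i',y\rangle)_{i\in[m]}:y\in\R^r\}\ \text{ is admissible whenever all $x_i'$ are close enough to $x_i$.}
\end{equation}

Observing $\M_{ij}$ costs $\chi_{ij}>0$, and $\chi(\Omega)$ is the total cost of a set $\Omega$ of entries. Let $D_j$ be a set of $d$ cheapest rows in column $j$, and put
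\[
\chi_j(D)=\sum_{i\in D}\chi_{ij},\qquad
\chi^j=\chi_j([m]),\qquad
\gamma_j=\chi_j(D_j),\qquad
\alpha_j(\W)=\min\{\chi_j(D):D\text{ determines }\W\}.
\]
Note that $\alpha_j(\W)\le\alpha_j(\U)$ for $\W\subseteq\U$. The greedy algorithm finds a minimum-weight basis of a matroid \cite{edm}, so it finds cheapest determining sets and cheapest column bases.

An algorithm is given $\chi$ and $d$ and observes entries by arbitrary measurable, adaptive and possibly randomized rules. It is \emph{error-free} if it always returns $\M$ when $\M$ is admissible. A set $\Omega$ is a \emph{certificate} for $\M$ if no other admissible matrix agrees with $\M$ on $\Omega$. Let $\OPT(\M)$ be the least cost of a certificate; this is the benchmark of priced information \cite{priced}. The entries observed by an error-free algorithm form a certificate, so it pays at least $\OPT(\M)$. Running times count operations on real numbers.

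\section{Main Results}

We begin with a small change to the column-by-column scheme of \cite{ks,ram}: each column is tested on its own cheapest rows.

\begin{algorithm}[H]
\caption*{\textbf{ERCE:} Exact recovery from cheapest entries}
\textbf{Input:} $\chi$, $d$\qquad\textbf{Initialize:} $\W=0$
\begin{algorithmic}[1]
\FOR{each column $j$, in increasing order of $\chi^j-\gamma_j$}
\STATE Observe $\M_{D_j:j}$
\STATE \textbf{if} some $u\in\W$ matches these entries, set $\widehat\M_{:j}=u$
\STATE \textbf{otherwise} observe all of $\M_{:j}$, copy it to $\widehat\M_{:j}$ and add it to $\W$
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\widehat\M$
\end{algorithm}

\begin{theorem}\label{thm:det}
$\mathbf{ERCE}$ is error-free, and its cost is
\begin{equation}\label{eq:det}
\sum_{j=1}^n\gamma_j+\min_{B\text{ a column basis}}\ \sum_{j\in B}(\chi^j-\gamma_j)\ \le\ \sigma_{OPT}.
\end{equation}
For every $\chi$ and every admissible $\U$ of dimension $r\le n$, no error-free algorithm has a smaller worst-case cost over the matrices with column space $\U$.
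\end{theorem}

For unit costs, the left side of \eqref{eq:det} is $mr+(n-r)d$. The proof uses two lemmas, which we will also need later.

\begin{lemma}\label{lem:ext}
Let $\W$ be admissible and determined by a set $Z$ of $d-1$ rows. Then $\W+\R v$ is admissible for almost every $v$ that vanishes on $Z$.
\end{lemma}
\begin{proof}
Fix a set $D$ of $d$ rows, and let subscripts denote restriction. It suffices to show that $v_D\notin\W_D$ for almost every $v$. If this fails, then $\W_D$ contains all vectors supported on $D\setminus Z$, so $\dim\W_{D\cap Z}=\dim\W-|D\setminus Z|$. Since $|Z\setminus D|=|D\setminus Z|-1$, we get $\dim\W_Z\le\dim\W-1$. This contradicts the assumption on $Z$.
\end{proof}

\begin{lemma}\label{lem:cert}
A certificate for $\M$ has (a) at least $d$ entries in every column, and (b) in every row, entries whose columns contain a column basis.
\end{lemma}
\begin{proof}
(a) Suppose its entries in column $j$ lie in a set $Z$ of $d-1$ rows. Some $v\ne0$ vanishes on $Z$ and makes $\U+\R v$ admissible: use Lemma~\ref{lem:ext} if $Z$ determines $\U$, and take $v\in\U$ otherwise. Adding $v$ to column $j$ gives a second admissible completion.

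(b) If the vectors $y_j$ observed in row $i$ do not span $\R^r$, add to $x_i$ a small nonzero vector orthogonal to them. This changes row $i$ only outside the certificate, and it preserves admissibility by \eqref{eq:open}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Throughout the run $\W\subseteq\U$, and $D_j$ determines $\U$. So line 3 applies exactly when $\M_{:j}\in\W$, and then $u=\M_{:j}$. The output is therefore correct. The fully observed columns form the greedy basis for the weights $\chi^j-\gamma_j$, which gives the stated cost. A two-stage algorithm with rows $R$ and column basis $B$ pays $\sum_{j\in B}\chi^j+\sum_{j\notin B}\chi_j(R)$. As $\chi_j(R)\ge\gamma_j$, inequality \eqref{eq:det} follows.

Let $B^*$ index the $r$ largest values of $\chi^j-\gamma_j$. On rank $r$, $\mathbf{ERCE}$ pays at most $\sum_{j\in B^*}\chi^j+\sum_{j\notin B^*}\gamma_j$. Put a basis of $\U$ in the columns $B^*$ and zeros elsewhere. By Lemma~\ref{lem:cert}, a certificate for this matrix contains the columns $B^*$ in full and $d$ entries of every other column. So every error-free algorithm pays at least that amount on it.
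\end{proof}

\begin{corollary}\label{cor:ord}
Suppose the columns can be numbered so that $\chi_{i1}\le\dots\le\chi_{in}$ for every $i$, as happens when $\chi_{ij}=a_ib_j$. Then $\mathbf{ERCE}$ pays at most $2\,\OPT(\M)$ on every admissible $\M$.
\end{corollary}
\begin{proof}
The greedy basis $B$ for this order is a cheapest column basis in every row. Lemma~\ref{lem:cert} thus bounds each of $\sum_j\gamma_j$ and $\sum_{j\in B}\chi^j$ by $\OPT(\M)$.
\end{proof}

\subsection{Arbitrary Costs with a Small Probability of Error}

\textbf{Problem:} Given $0<\epsilon\le1/10$, recover $\M$ with probability at least $1-\epsilon$ at the least possible cost.

\medskip\noindent
\textbf{Solution:} We replace $D_j$ by a random set that is unlikely to fit inside any fixed set of $d-1$ rows. The price of such a set is as follows. Sort the costs in column $j$ as $c_1\le\dots\le c_m$. For $b>0$, let $a(b)$ be the largest $a\in\{0,\dots,m\}$ with $c_1+\dots+c_a\le b$. For $0<\delta<1$, define
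\[
\Phi_j(b,\delta)=a(b)+\sum_{i>a(b),\ c_i\le b}\delta^{\,c_i/b},
\qquad
\tau_j(\delta)=\inf\{b>0:\Phi_j(b,\delta)>d-1\}.
\]
Each row contributes $0$, $\delta^{c_i/b}$ or $1$. Comparing contributions shows that $\Phi_j$ is nondecreasing in both arguments and that $\Phi_j(2b,\delta^2)\ge\Phi_j(b,\delta)$. Hence $\tau_j$ is nonincreasing and $\tau_j(\delta^2)\le2\tau_j(\delta)$. Also $c_d\le\tau_j(\delta)\le\gamma_j$.

\begin{lemma}\label{lem:test}
In polynomial time one can draw a set $H\subseteq[m]$ such that $\chi_j(H)\le10\,\tau_j(\delta)$ always, and $\Pr(H\subseteq Z)\le\delta$ for every fixed $Z$ with $|Z|\le d-1$.
\end{lemma}
\begin{proof}
Double $b$, starting from $c_d$, until $\Phi_j(b,\delta)>d-1$. Then $b\le2\tau_j(\delta)$. Put $a=a(b)$. If $a\ge d$, take $H=[d]$. Otherwise consider the nonempty sets among
\[
G_t=\{i>a:2^{-t}b<c_i\le2^{1-t}b\},\qquad t=1,2,\dots,
\]
and put $n_t=|G_t|$ and $z_t=\delta^{2^{-t}}$. The choice of $b$ gives $\sum_tn_tz_t>d-1-a\ge0$. Let $q_t=\eta n_tz_t$, with $\eta>0$ chosen so that $\sum_tq_t2^{-t}=1$. Let $H$ consist of $[a]$ and $\lceil q_t\rceil$ independent uniform draws from each $G_t$. Its cost is at most
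\[
b+\sum_t(q_t+1)2^{1-t}b\le5b.
\]
The number of draws is polynomial, because $c_{a+1}>b/m$ gives $q_t\le2^t<2m$.

If $[a]\not\subseteq Z$, then $H\not\subseteq Z$. Otherwise the fractions $\zeta_t=|Z\cap G_t|/n_t$ satisfy $\sum_tn_t\zeta_t\le d-1-a<\sum_tn_tz_t$. Using $x\le e^{x-1}$ with $x=\zeta_t/z_t$, we obtain
\[
\Pr(H\subseteq Z)\le\prod_t\zeta_t^{q_t}
\le\prod_tz_t^{q_t}\cdot\exp\Big(\eta\sum_tn_t(\zeta_t-z_t)\Big)\le\delta.\qedhere
\]
\end{proof}

\begin{algorithm}[H]
\caption*{\textbf{ERRT:} Exact recovery with randomized tests}
\textbf{Input:} $\chi$, $d$, $\epsilon$\qquad\textbf{Initialize:} $\W=0$
\begin{algorithmic}[1]
\FOR{each column $j$, in increasing order of $\chi^j$}
\STATE Observe column $j$ on a cheapest set that determines $\W$, and let $u\in\W$ match it there
\STATE Draw a fresh $H$ from Lemma~\ref{lem:test} with $\delta=\epsilon/((s+1)(s+2))$, where $s=\dim\W$, and observe $\M_{H:j}$
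\STATE \textbf{if} $\M_{H:j}=u_H$, set $\widehat\M_{:j}=u$
\STATE \textbf{otherwise} observe all of $\M_{:j}$, copy it to $\widehat\M_{:j}$ and add it to $\W$
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\widehat\M$
\end{algorithm}

In the rest of this subsection, $r$ is an upper bound on the rank, with $1\le r\le\min(d,n)$. Define
\[
\mathsf F=\max_{|B|=r}\sum_{j\in B}\chi^j,\qquad
\mathsf A=\max_{\substack{\W\text{ admissible}\\ \dim\W\le r}}\ \sum_{j=1}^n\alpha_j(\W),\qquad
\mathsf T=\sum_{j=1}^n\tau_j(\epsilon/r).
\]
These are the costs of learning the column space, of finding each column inside it, and of testing.

\begin{theorem}\label{thm:rand}
Fix any $\chi$, and consider the admissible matrices of rank at most $r$.
\begin{itemize}
\item[(i)] $\mathbf{ERRT}$ recovers each of them with probability at least $1-\epsilon$, and always pays at most
$\mathsf F+\sum_j\alpha_j(\U)+20\mathsf T\le\mathsf F+\mathsf A+20\mathsf T$.
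On a successful run, $\mathsf F$ can be replaced by the cost of the cheapest column basis.
\item[(ii)] Suppose an algorithm, which may know $r$, recovers each of them with probability at least $1-\epsilon$ at expected cost at most $Q$. Then $\mathsf F+\mathsf A+20\mathsf T\le340\,Q$.
\end{itemize}
\end{theorem}

For example, let $d=m/2$, and let each column have at least $3m/4$ entries of cost $1$, the others being arbitrarily expensive. Apart from the $r$ full columns, $\mathbf{ERRT}$ pays $O(r+\log(1/\epsilon))$ per column. Every error-free algorithm pays at least $m/2$ per column, and the cost of uniform sampling is unbounded. For unit costs and $d\ge2$, we have $\tau_j(\delta)\le1+\ln(1/\delta)/\ln(m/(d-1))$. So (i) also contains, up to a constant, the bound $(m+n-r)r+\frac{2mn}{m-\overline\psi(\U)}\log\frac r\epsilon$ of \cite{rp}. That paper has a further bound involving the row space, on which we make no assumption.

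\paragraph{Correctness:} We prove (i). Restriction to a minimal determining set is a bijection on $\W$, so $u$ exists and is unique. If $\M_{:j}\in\W$, then $u=\M_{:j}$. Otherwise $\M_{:j}-u$ is a nonzero vector of $\U$. It has at most $d-1$ zeros, so line 4 accepts with probability at most $\delta$. Until the first mistake, the algorithm builds the greedy column basis and meets at most one column outside $\W$ for each value of $s$. The probability of a mistake is thus at most $\sum_{s\ge0}\epsilon/((s+1)(s+2))=\epsilon$.

Line 5 reads linearly independent columns, and these form a cheapest basis if there is no mistake. Line 2 costs at most $\alpha_j(\U)$. In line 3 we have $\delta\ge\epsilon/(6r^2)\ge(\epsilon/r)^2$, so the test costs at most $20\tau_j(\epsilon/r)$.\qed

\paragraph{Optimality:} We first prove a converse to Lemma~\ref{lem:test}. Hiding distributions of product form also appear in box search games \cite{lid}. We use the theorem of Jogdeo and Samuels \cite{js} in the following form: if a sum of independent Bernoulli variables has mean at most an integer $q$, then it is at most $q$ with probability at least $1/2$.

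\begin{lemma}\label{lem:hide}
If $0<b<\tau_j(\delta)$, there is a random set $Z$ of $d-1$ rows such that $\Pr(H\subseteq Z)\ge\sqrt\delta/2$ for every fixed $H$ with $\chi_j(H)\le b/2$.
\end{lemma}
\begin{proof}
Put each row with $c_i\le b$ into $Z_0$ independently with probability $z_i=\delta^{c_i/b}$. If $|Z_0|\le d-1$, pad it to a set $Z$ of size $d-1$. Otherwise choose $Z$ arbitrarily. With $a=a(b)$, we claim that
\begin{equation}\label{eq:exch}
\sum_{i\in H}(1-z_i)\le\sum_{i\le a}(1-z_i).
\end{equation}
This is clear if $H\subseteq[a]$. Otherwise $c_{a+1}\le b/2$, so $\chi_j([a])>b/2\ge\chi_j(H)$. The function $f(c)=(1-\delta^{c/b})/c$ is decreasing, and \eqref{eq:exch} follows from
\[
\sum_{i\in H\setminus[a]}(1-z_i)\le f(c_{a+1})\chi_j(H\setminus[a])
\le f(c_{a+1})\chi_j([a]\setminus H)\le\sum_{i\in[a]\setminus H}(1-z_i).
\]
The event $H\subseteq Z_0$ has probability $\delta^{\chi_j(H)/b}\ge\sqrt\delta$. Given this event, $|Z_0|$ is a sum of independent Bernoulli variables with mean $\sum_{c_i\le b}z_i+\sum_{i\in H}(1-z_i)$. By \eqref{eq:exch}, the mean is at most $\Phi_j(b,\delta)\le d-1$. So $|Z_0|\le d-1$ with conditional probability at least $1/2$.
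\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}(ii)]
\emph{The terms $\mathsf F$ and $\mathsf A$.} Let $\mathcal L$ be a linear space of matrices, almost all of them admissible and of rank at most $r$. Draw $\M$ from the standard Gaussian on $\mathcal L$. Fix the random seed of the algorithm and a set $\Omega$ on which some nonzero $\mathbf E\in\mathcal L$ vanishes. Each line parallel to $\mathbf E$ has at most one matrix on which the algorithm observes exactly $\Omega$ and is correct. These matrices therefore form a null set. Hence, with probability at least $0.9$, no nonzero member of $\mathcal L$ vanishes on the observed entries.

Let $\mathcal L$ be the matrices with all columns in a subspace attaining $\mathsf A$. This gives $Q\ge0.9\mathsf A$. Next let $\mathcal L$ be the matrices supported on the $r$ most expensive columns; almost all are admissible because $r\le d$. This gives $Q\ge0.9\mathsf F$.

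\emph{The term $\mathsf T$.} Put $\delta=\epsilon/r$ and choose $0<b_j<\tau_j(\delta)$. Draw independent triples $(J_t,Z_t,v_t)$, $t\ge1$, as follows. The column $J_t$ equals $j$ with probability proportional to $b_j$. The set $Z_t$ comes from Lemma~\ref{lem:hide} for that column and $b_{J_t}$. The vector $v_t$ is zero on $Z_t$ and standard Gaussian elsewhere. Let
\[
\M_s=\sum_{t\le s}v_te_{J_t}^\top,\qquad
\W_s=\operatorname{span}(v_1,\dots,v_s),\qquad
p_s=\Pr(\W_s\text{ is admissible}).
\]
Then $1=p_0\ge p_1\ge\cdots$. Take the largest $s\le r-1$ with $p_s>0$. Either $s+1=r$ or $p_{s+1}=0$, so
\begin{equation}\label{eq:ps}
p_{s+1}/(s+1)\le p_s/r.
\end{equation}
When $\W_s$ is admissible, run the algorithm on $\M_s$. Let $H_j$ consist of the rows it observes in column $j$, together with a cheapest set for that column that determines $\W_s$. Write $\Pr'$ and $\mathbb E'$ for conditioning on admissibility of $\W_s$. Then
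\begin{equation}\label{eq:QA}
\mathbb E'\sum_j\chi_j(H_j)\le Q+\mathsf A.
\end{equation}

Let $\mathcal E$ be the event that $\W_s$ is admissible, this run is correct, and $H_{J_{s+1}}\subseteq Z_{s+1}$. On $\mathcal E$, the set $Z_{s+1}$ determines $\W_s$, so $\W_{s+1}$ is almost surely admissible by Lemma~\ref{lem:ext}. Moreover, with the same seed, the algorithm sees the same values on $\M_{s+1}$ and returns $\M_s$.

For each $t\le s+1$, consider the event that $\W_{s+1}$ is admissible and that on input $\M_{s+1}$ the algorithm returns $\M_{s+1}-v_te_{J_t}^\top$. By symmetry these $s+1$ events are equally likely. Up to null sets they are disjoint, each is an error, and the last contains $\mathcal E$. Thus $(s+1)\Pr(\mathcal E)\le\epsilon p_{s+1}$, and \eqref{eq:ps} gives $\Pr'(\mathcal E)\le\delta$.

Let $\pi=\Pr'(\chi_J(H_J)\le b_J/2)$, where $J=J_{s+1}$. The last triple is independent of the run on $\M_s$, so Lemma~\ref{lem:hide} gives $\Pr'(\mathcal E)\ge(\pi-\epsilon)\sqrt\delta/2$. Hence $\pi\le\epsilon+2\sqrt\delta<3/4$, and
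\[
\mathbb E'\sum_j\chi_j(H_j)\ge\sum_j\frac{b_j}2\,{\Pr}'\Big(\chi_j(H_j)>\frac{b_j}2\Big)
=\frac{1-\pi}2\sum_jb_j\ge\frac18\sum_jb_j.
\]
Letting $b_j\to\tau_j(\delta)$ and using \eqref{eq:QA}, we get $\mathsf T\le8(Q+\mathsf A)\le152Q/9$. Altogether, $\mathsf F+\mathsf A+20\mathsf T\le(10+10+3040)Q/9=340Q$.
\end{proof}

\subsection{Exact Recovery with Metric Costs}

\textbf{Problem:} The rows and columns are points of a metric space, and $\chi_{ij}=\rho(i,j)$ is the distance from row $i$ to column $j$. Equivalently, $\chi_{ij}\le\chi_{ij'}+\chi_{i'j'}+\chi_{i'j}$ for all indices, and $\rho$ can be taken to be the shortest-path metric of $\chi$. This includes column costs and costs of the form $a_i+b_j$ with positive terms. We want to pay $O(\OPT(\M))$ on every matrix.

Observing even one whole row or column can now be too expensive. Take $d=1$, the $n\times n$ all-ones matrix and $\chi_{ij}=|i-j|+1$. The diagonal and the superdiagonal form a certificate of cost at most $3n$, while every row and every column costs at least $n^2/4$.

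\medskip\noindent
\textbf{Solution:} We learn the linear relations among the columns by comparing nearby columns on nearby rows. After that, each row needs only its own cheapest column basis. Completion through overlapping blocks has been used for prescribed patterns \cite{by,wang}. Here the blocks have to be found adaptively and paid for.

We first cluster the columns, using the filtering technique of \cite{lv,cgts}. Put $g_j=\gamma_j/d$ and scan the columns in increasing order of $g_j$. If a previously chosen \emph{site} lies within distance $8g_j$ of $j$, let $p(j)$ be such a site. Otherwise make $j$ a site and put $p(j)=j$. Then
\begin{equation}\label{eq:sites}
g_{p(j)}\le g_j,\qquad\rho(j,p(j))\le8g_j,\qquad
\rho(p,q)>8\max(g_p,g_q)\ \text{ for distinct sites }p,q.
\end{equation}
Let $\omega$ be the weight of a minimum spanning tree of the sites. Walk around this tree, using each edge twice, and let $t_p$ be the distance travelled on first reaching $p$. Thus $\rho(p,q)\le|t_p-t_q|$, and $t_p\in[0,2\omega)$ if $\omega>0$. For $x\in[0,2\omega]$, fix a site $q$ minimizing $|t_q-x|$ and put $D(x)=D_q$. For a half-open interval $I$ of length $|I|$, put
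\[
J_I=\{j:\ t_{p(j)}\in I,\ g_j\le|I|\}.
\]

\begin{algorithm}[H]
\caption*{\textbf{ERMC:} Exact recovery with metric cost}
\textbf{Input:} $\chi$, $d$
\begin{algorithmic}[1]
\STATE Call $\textsc{Merge}([0,2\omega))$
\STATE Observe every column outside $J_{[0,2\omega)}$ on the rows $D(0)$
\STATE In each row, observe a cheapest column basis and fill in the rest using the column relations of $\M_{D(0):}$
\item[] \textbf{Procedure} $\textsc{Merge}(I)$, for $I=[x_0,x_1)$ with midpoint $x$ and halves $I_0=[x_0,x)$, $I_1=[x,x_1)$:
\STATE Return if $J_I=\emptyset$; otherwise call $\textsc{Merge}(I_0)$ and $\textsc{Merge}(I_1)$
\STATE Observe every column of $J_I\setminus(J_{I_0}\cup J_{I_1})$ on the rows $D(x)$
\FOR{$h=0,1$}
\STATE Using $\M_{D(x):J_I}$, extend a basis of the columns $J_{I_h}$ to a basis of the columns $J_I$
\STATE Observe the added columns on the rows $D(x_h)$, and fill in $\M_{D(x_h):J_I}$
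\ENDFOR
\end{algorithmic}
\textbf{Output:} the matrix obtained in line 3
\end{algorithm}

\begin{theorem}\label{thm:metric}
For metric costs, $\mathbf{ERMC}$ is error-free and pays at most $3200\,\OPT(\M)$ on every admissible $\M$. Its running time is polynomial in $m$, $n$ and $\log(\max\chi_{ij}/\min\chi_{ij})$.
\end{theorem}

\paragraph{Correctness:} We show by induction that after $\textsc{Merge}(I)$, the columns $J_I$ are known on both $D(x_0)$ and $D(x_1)$. After lines 4 and 5 they are all known on $D(x)$. As $|D(x)|=d$, this reveals their linear relations. The columns $J_{I_h}$ are already known on $D(x_h)$, so line 8 makes a basis of $J_I$ known there, and the relations give the rest.

After line 2, the whole of $\M_{D(0):}$ is known. It reveals all relations among the columns of $\M$, so line 3 is correct. For the running time, each level of the recursion has at most $n$ intervals with $J_I\neq\emptyset$, and there are none once $|I|<\min\chi_{ij}$.

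\paragraph{Cost:} For any $\ell>0$,
\begin{equation}\label{eq:move}
g_j\le\ell\ \text{ and }\ |t_{p(j)}-x|\le\ell\quad\Longrightarrow\quad\chi_j(D(x))\le11d\ell.
\end{equation}
Indeed, let $q$ be the site chosen for $x$. Then $\rho(q,p(j))\le2\ell$. By \eqref{eq:sites} we have $g_q\le\ell$, whether or not $q=p(j)$. So $\chi_j(D_q)\le dg_q+d\rho(q,j)\le d(\ell+2\ell+8\ell)$.

Each column is handled just once by lines 2 and 5 together. In line 2 we have $g_j>2\omega$, and in line 5 we have $|I|/2<g_j\le|I|$. By \eqref{eq:move}, these lines cost at most $22\sum_j\gamma_j$.

Let $\rk J$ be the rank of the columns $J$. By \eqref{eq:move}, one execution of line 8 costs at most $22d\,|I_h|(\rk J_I-\rk J_{I_h})$. Spread this charge uniformly over $I_h$. At any point of $[0,2\omega)$, the rank differences along the nested intervals containing it telescope to at most $r$. So line 8 costs at most $44dr\omega$ in total. Lemma~\ref{lem:cert} bounds both $\sum_j\gamma_j$ and the cost of line 3 by $\OPT(\M)$. The total cost is therefore at most
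\begin{equation}\label{eq:total}
23\,\OPT(\M)+44\,dr\omega.
\end{equation}

\paragraph{Optimality:} It remains to bound $dr\omega$. For generic matrices of known rank, a pattern with finitely many completions is $r$-edge-connected \cite{ktt}. We need a bound of order $dr$ for cuts with many rows on both sides, valid for every admissible matrix. If $S$ is a set of rows and columns, an entry $(i,j)$ \emph{crosses} $S$ when exactly one of $i$ and $j$ is in $S$.

\begin{lemma}\label{lem:cut}
If $S$ and its complement each contain at least $d/2$ rows, then at least $dr/18$ entries of any certificate cross $S$.
\end{lemma}
\begin{proof}
Let $N$ be the number of crossing entries in the certificate, and assume $r\ge1$. If the columns on one side have rank at most $r/2$, then by Lemma~\ref{lem:cert}(b) each row on that side has at least $r/2$ crossing entries. This gives $N\ge dr/4$. We may thus assume that the columns on each side have rank greater than $r/2$.

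\medskip
\emph{Case 1: $d<4r$.} It suffices to show that $N\ge2r^2/9$. Exchanging the sides if needed, the vectors $x_i$ with $i\in S$ have rank at least $r/2$. If $r=1$, double the $x_i$ and halve the $y_j$ in $S$. This gives a different admissible matrix that differs only in crossing entries, so $N\ge1$.

If $r\ge2$, split the coordinates into blocks of sizes $r_1=\lfloor r/2\rfloor$ and $r_2=\lceil r/2\rceil$, writing $x_i=(x_i^1,x_i^2)$ and $y_j=(y_j^1,y_j^2)$. After a generic change of basis in the factorization, $\{x_i^1:i\in S\}$ spans $\R^{r_1}$ and $\{y_j^2:j\notin S\}$ spans $\R^{r_2}$. For $E\in\R^{r_1\times r_2}$, replace the vectors of the rows and columns in $S$ by
\[
(x_i^1,\ x_i^2+E^\top x_i^1)\qquad\text{and}\qquad(y_j^1-Ey_j^2,\ y_j^2).
\]
Entry $(i,j)$ changes by $(1_S(i)-1_S(j))\langle x_i^1,Ey_j^2\rangle$. Every small $E\ne0$ therefore gives a different matrix, which is admissible by \eqref{eq:open}. Agreement on the certificate imposes $N$ homogeneous linear equations on $E$. Hence $N\ge r_1r_2\ge2r^2/9$.

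\medskip
\emph{Case 2: $d\ge4r$.} Suppose that $N<dr/8$. We construct a second completion, whose rank may exceed $r$. Let $Y_i$ be the span of the $y_j$ over the crossing entries $(i,j)$ of the certificate in row $i$. Start with $K=0$. While some $y\notin K$ belongs to $Y_i+K$ for at least $d/4$ rows, replace $K$ by $K+\R y$. The nonnegative quantity $\sum_i(\dim(Y_i+K)-\dim K)$ starts at no more than $N$ and drops by at least $d/4$ at each step. At the end $\dim K<r/2$, and
\begin{equation}\label{eq:K}
\text{every $y\notin K$ belongs to $Y_i+K$ for fewer than $d/4$ rows $i$.}
\end{equation}
For $w=(w_i)\in\prod_i(Y_i+K)^\perp$, define
\[
\M'_{ij}=\M_{ij}+(1_S(j)-1_S(i))\langle w_i,y_j\rangle.
\]
This matrix agrees with $\M$ on the certificate. Some column $j\in S$ has $y_j\notin K$, and by \eqref{eq:K} some row $i\notin S$ has $y_j\notin Y_i+K$. So $\M'\ne\M$ for almost every $w$. We reach a contradiction by showing that $\M'$ is admissible for almost every small $w$.

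Consider a vector $\M'\lambda$, and put $y=\sum_{j\in S}\lambda_jy_j$ and $y'=\sum_{j\notin S}\lambda_jy_j$. Its $i$-th coordinate is
\begin{equation}\label{eq:coord}
\langle x_i,y+y'\rangle+\langle w_i,y\rangle\quad(i\notin S),\qquad
\langle x_i,y+y'\rangle-\langle w_i,y'\rangle\quad(i\in S).
\end{equation}
If $y'\in K$, this equals $\langle x_i+(1-1_S(i))w_i,\,y+y'\rangle$. If $y\in K$, it equals $\langle x_i-1_S(i)w_i,\,y+y'\rangle$. In both cases \eqref{eq:open} shows that, for small $w$, the vector is zero or has fewer than $d$ zeros.

Now let $y,y'\notin K$. Call row $i$ \emph{free} for $(y,y')$ if the vector paired with $w_i$ in \eqref{eq:coord} lies outside $Y_i+K$. By \eqref{eq:K}, fewer than $d/2$ rows are not free. Fix any $2r+1$ rows, and consider the triples $(y,y',w)$ for which all these rows are free and have value zero in \eqref{eq:coord}. These triples form a semialgebraic set. Each of the rows imposes a nontrivial affine equation on its own $w_i$, so each nonempty fibre over $(y,y')\in\R^{2r}$ has codimension $2r+1$. The set thus has smaller dimension than the space of $w$, and its projection to that space is null. There are finitely many choices of rows. So for almost every $w$, and all such $(y,y')$ at once, at most $2r$ free rows have value zero. The number of zeros is then less than $d/2+2r\le d$, as required.
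\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
We show that $dr\omega\le72\,\OPT(\M)$. With \eqref{eq:total}, this gives the factor $23+44\cdot72<3200$. We may assume that there are at least two sites. The argument is the moat packing of \cite{gw}.

For $t\ge0$, join two sites if their distance is at most $2t$, and let $k(t)$ be the number of components. For a component $C$, let $S(C,t)$ be the set of rows and columns within distance $t$ of $C$. For fixed $t$ these sets are disjoint. Call $(C,t)$ \emph{active} if $k(t)\ge2$, and measure sets of pairs by counting in $C$ and integrating in $t$. By Kruskal's algorithm, the active pairs have measure at least $\int_0^\infty(k(t)-1)\,dt=\omega/2$.

Discard the pairs $(\{p\},t)$ with $t<2g_p$. By \eqref{eq:sites}, $(\{p\},t)$ is active for all $t\le4g_p$. So at most half the measure is discarded, and at least $\omega/4$ remains.

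Lemma~\ref{lem:cut} applies to $S(C,t)$ for every remaining pair. Indeed, by Markov's inequality, at least $d/2$ rows lie within distance $2g_p$ of any site $p$. For $p\in C$ we have $t\ge2g_p$, by the discarding rule if $|C|=1$ and by \eqref{eq:sites} otherwise. So the rows near $p$ lie in $S(C,t)$. For a site $q\notin C$ we have $\rho(q,C)>\max(2t,8g_q)\ge t+4g_q$, so the rows near $q$ lie outside it.

Finally, an entry $(i,j)$ crosses $S(C,t)$ for a set of pairs of measure at most $\chi_{ij}$. To see this, let $f(u)$ be the distance from $u$ to its nearest site, and put $t^*=(f(i)+f(j)+\chi_{ij})/2\ge\max(f(i),f(j))$. A point $u$ lies in none of the sets before time $f(u)$, and $i$ and $j$ lie in the same set from time $t^*$ on. The measure is thus at most $(t^*-f(i))+(t^*-f(j))=\chi_{ij}$. Summing over a cheapest certificate gives $\OPT(\M)\ge(dr/18)(\omega/4)$.
\end{proof}

\paragraph{Tightness:} For general costs, no algorithm stays within a constant factor of $\OPT(\M)$, even with randomness and unlimited computation. So Corollary~\ref{cor:ord} and Theorem~\ref{thm:metric} need some assumption on the costs.

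\begin{theorem}\label{thm:hard}
Let $L\ge10$ be an integer, $m=2L+3$, $n=4L+3$ and $d=m-2$. There are costs $\chi$ and $L$ admissible matrices, each with $\OPT(\M)\le2$, such that every algorithm with error probability at most $1/10$ has expected cost at least $0.15L$ on one of them.
\end{theorem}
\begin{proof}
Attach a vector $\lambda_i\in\R^2$ to each row, with $\lambda_1=(1,0)$, $\lambda_2=(0,1)$ and the others unknown. For $a\in[L]$, write $\mu_a=\lambda_{2a+2}$ and $\nu_a=\lambda_{2a+3}$. Each column has one \emph{hidden} entry. Its other, \emph{visible} entries are the coefficients of a linear combination of the $\lambda_i$, given in the table. Lines involving $a$ give one column for each $a\in[L]$. The equation $\sum_i\M_{ij}\lambda_i=0$ requires the combination to be a multiple of the vector of the hidden row. The table lists the consequences in order.
\[
\begin{array}{c|l|l}
\text{hidden row}&\text{combination}&\text{consequence}\\\hline
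2&\lambda_3-\lambda_1&\lambda_3=(1,\cdot)\\
1&\lambda_3-\lambda_2&\lambda_3=(1,1)\\
1&\mu_a-\lambda_2&\mu_a=(u_a,1)\text{ for some }u_a\\
2&\nu_a-\lambda_1&\nu_a=(1,\cdot)\\
3&\mu_a+\nu_a&\nu_a=(1,u_a)\\
2a+2&\nu_a-(4a^2+2a+1)\lambda_1-(4a+1)\lambda_2&(u_a-2a)(u_a-2a-1)=0\\
2&\mu_1+\dots+\mu_L-(L^2+L+1)\lambda_1&u_1+\dots+u_L=L^2+L+1
\end{array}
\]
There are exactly $L$ solutions: $u_a=2a+1$ for one \emph{special} index $a$, and $u_a=2a$ for the others. Each solution fixes the hidden entries. Its vectors $\lambda_i$ are pairwise linearly independent, so every nonzero vector in the column space has at least three nonzero coordinates. The resulting matrix is therefore admissible. Conversely, in an admissible matrix rows $1$ and $2$ are linear combinations of the other $d$ rows, so vectors $\lambda_i$ satisfying all the equations exist. Thus the visible entries have exactly these $L$ admissible completions.

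The hidden entry in the third line equals $-u_a$; call it \emph{probe} $a$. Give visible entries cost $1/(mn)$, probes cost $1$, and the other hidden entries cost $L$. The visible entries and the special probe form a certificate of cost at most $2$.

Fix the seed of an algorithm. Give it the visible entries it asks for and answer each probe $a$ with $-2a$, until it stops or is about to bring its spending to $L/2$ or more. It makes fewer than $L/2$ probes. On all matrices whose special index it did not probe, it follows this same run, and either pays at least $L/2$ or gives one common output. So it is correct at cost below $L/2$ on at most $L/2+1\le0.6L$ of the matrices. Averaging over the seed and the matrices, it pays at least $L/2$ with probability at least $1-0.6-0.1=0.3$.
\end{proof}

\end{document}
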